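\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\EE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\dn{\downarrow}
\def\Lm{\Lambda}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Isolated calmness and optimal H\"older rates\\ for arbitrary group norms}
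\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We ask for which norms $h$ solution uniqueness guarantees isolated calmness in linear inverse problems regularized by $\sum_{j=1}^m h(K_jx)$, and how close the other norms can come. For $m\ge2$, only polyhedral norms give this guarantee. For any norm on $\R^n$, the H\"older exponent guaranteed by uniqueness is at most $(1+d)^{m-1}/((1+d)^m-d^m)$, where $n-1+d$ is the Hausdorff dimension of the set on which $h$ is not locally affine. This bound is sharp for all $n,m\ge2$ and $d\in[0,1]$. With two groups, no strictly convex, smooth, or nonpolyhedral semialgebraic norm improves on the Euclidean exponent $2/3$, whereas norms built from Cantor sets realize every exponent between $2/3$ and $1$.}

\section{Introduction}\label{sec:intro}

Let $\Phi:\XX\to\YY$ be a surjective linear operator between Euclidean spaces. When $\Phi$ has a nontrivial kernel, the observation $b_0=\Phi x_0$ does not determine the signal $x_0$, and one selects a candidate by solving
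\begin{equation}\label{p:P}
P(b):\qquad \min_{x\in\XX}\quad R(x)\quad\mbox{subject to}\quad \Phi x=b
\end{equation}
with a convex regularizer $R$. We write $S(b)$ for the set of optimal solutions. Many regularizers apply one norm $h$, defined on a Euclidean space $\EE$, to several groups of linear features of the signal:
\begin{equation}\label{eq:R}
R(x)=\sum_{j=1}^m h(K_jx)\quad\mbox{with linear operators}\quad K_j:\XX\to\EE.
\end{equation}
The Euclidean norm gives group sparsity and isotropic total variation. The $\ell_1$ norm gives analysis sparsity and anisotropic total variation, and the $\ell_r$ norm gives the mixed $\ell_1/\ell_r$ regularizers.

Suppose that $S(b_0)=\{x_0\}$. For $\gamma\in(0,1]$, the mapping $S$ is {\em isolated calm of order $\gamma$} at $b_0$ for $x_0$ if there are $\kappa>0$ and neighborhoods $U$ of $x_0$ and $V$ of $b_0$ with
\begin{equation}\label{eq:IC}
S(b)\cap U\subset x_0+\kappa\|b-b_0\|^\gamma\,\B\quad\mbox{for all}\quad b\in V.
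\end{equation}
The case $\gamma=1$ is the usual {\em isolated calmness} \cite{DR14}. Nghia, Pham, Vo, and Vu \cite[Theorem~3.8]{NPVV26} characterized it by a tangent-cone condition that also governs stable recovery by Tikhonov regularization \cite{NPV24}. For convex piecewise linear-quadratic regularizers, and hence for \eqref{eq:R} with a polyhedral norm, this condition follows from solution uniqueness \cite[Remark~3.10]{NPVV26}; see \cite{GHS11} for the earlier $\ell_1$ theory. For the Euclidean norm, uniqueness gives the square-root rate \cite[Corollary~5.10]{FNT23} but not the linear one \cite[Example~3.4]{NPV24}. That counterexample has two groups, and \cite[Remark~3.16]{NPVV26} exhibits perturbations of it whose error has order $2/3$. Related results for a fixed positive Tikhonov parameter are in \cite{NP26}, and sufficient conditions for Hausdorff Lipschitz continuity of $S$ are in \cite{YYZ26}.

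This suggests treating the norm itself as the unknown. Can a nonpolyhedral norm make uniqueness sufficient for isolated calmness? If not, can it at least improve on the exponent $2/3$? To state the answers, let $n:=\dim\EE\ge2$ and $m\ge2$, and define the {\em guaranteed exponent}
\begin{equation}\label{eq:gamma}
\gamma_m(h):=\sup\big\{\gamma\in(0,1]\;\big|\;\mbox{\eqref{eq:IC} holds for all } K_1,\dots,K_m,\Phi,b_0 \mbox{ with } S(b_0)=\{x_0\}\big\}.
\end{equation}
Here $\XX$ and $\YY$ are arbitrary, $\kappa,U,V$ may depend on the instance, and $\sup\emptyset:=0$. We also set
\begin{equation}\label{eq:d}
\Sigma(h):=\{u\in\EE\mid h\mbox{ is affine on no neighborhood of }u\},\qquad d(h):=\dim_H\Sigma(h)-(n-1),
\end{equation}
where $\dim_H$ is the Hausdorff dimension. One always has $d(h)\in[0,1]$. In the plane, $d(h)$ is the Hausdorff dimension of the set of extreme points of the unit ball.

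\vspace{0.1in}
\noindent{\bf Our contributions.}
\begin{itemize}
\item We prove a converse of the polyhedral result in \cite{NPVV26}. If uniqueness implies isolated calmness for $R(x_1,x_2)=h(x_1)+h(x_2)$ and all $\Phi$ with a one-dimensional kernel, then $h$ is polyhedral (Theorem~\ref{thm:poly}). The closest converse that we know is the theorem of Walkup and Wets \cite{WW69}, which recognizes polyhedra by the Lipschitz behavior of their parallel sections. Our hypothesis involves only unique solutions and requires no uniformity in $\kappa$.

\item For every norm, with no regularity assumption, we show in Theorem~\ref{thm:dim} that
\begin{equation}\label{eq:main}
\gamma_m(h)\le\Gamma_m\big(d(h)\big),\quad\mbox{where}\quad \Gamma_m(d):=\frac{(1+d)^{m-1}}{(1+d)^m-d^m}.
\end{equation}
The function $\Gamma_2(d)=(1+d)/(1+2d)$ joins the two exponents $1$ and $2/3$ that occur in \cite{NPVV26}. We also obtain $\gamma_2(h)\le2/3$ for all strictly convex, all smooth, and all nonpolyhedral semialgebraic norms (Corollary~\ref{cor:gap}).

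\item We show that \eqref{eq:main} is sharp. For every $n\ge2$ and $d\in[0,1]$, a single nonpolyhedral norm with $d(h)=d$ gives equality for all $m$ (Theorem~\ref{thm:sharp}).

\item Finally, we compute $\gamma_m(h)$ for all planar semialgebraic norms and for the $\ell_r$ norms in every dimension (Corollary~\ref{cor:exact}). For example, $\gamma_2(\|\cdot\|_r)=\min\{r,2\}/(r+1)$ when $1<r<\infty$.
\end{itemize}

\noindent{\bf Outline of the paper.}
Section~\ref{sec:prelim} lists the classical facts that we use and introduces curved pairs. Section~\ref{sec:main} first builds a family of test problems and derives the upper bounds from it. It then proves a H\"older estimate and uses it to establish sharpness and the exact formulas.

\section{Preliminaries}\label{sec:prelim}

Euclidean norms and distances are denoted by $\|\cdot\|$ and $\dist$. The closed unit ball is $\B$, and $\B_\tau(u):=u+\tau\B$. The letters $c$ and $C$ stand for positive constants that may change from line to line. We use standard convex analysis from \cite{R70}. For a norm $h$, the dual unit ball is $B^\circ:=\partial h(0)$, and
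\[
\partial h(u)=\{v\in B^\circ\mid\la v,u\ra=h(u)\},\qquad h'(u;e)=\max\{\la v,e\ra\mid v\in\partial h(u)\}.
\]
The norm is {\em polyhedral} if its unit ball is a polytope, {\em strictly convex} if its unit sphere contains no segment, and {\em smooth} if it is differentiable away from the origin.

Since $h$ is affine on no line, every line meets $\Sigma(h)$. Thus $\Sigma(h)$ projects onto a whole hyperplane, which gives $d(h)\in[0,1]$. By \eqref{eq:gamma}, $\gamma_m(h)$ is nonincreasing in $m$, and $\gamma_m(h)\le\gamma_m(h|_L)$ for every subspace $L$ of $\EE$. We need four classical results.

\begin{itemize}
\item[\bf(F1)] A norm is polyhedral if its restriction to every two-dimensional subspace is polyhedral \cite{K59}.
\item[\bf(F2)] If finitely many polyhedra $Q_i$ have a common point, then $\dist(z,\bigcap_iQ_i)\le C\sum_i\dist(z,Q_i)$ for all $z$ \cite{H52}.
\item[\bf(F3)] For a Radon measure $\nu$ on $\EE$ and $s>0$, the set of points $u$ with $\limsup_{\tau\dn0}\tau^{-s}\nu(\B_\tau(u))>1$ has Hausdorff dimension at most $s$ \cite[Theorem~6.9]{M95}.
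\item[\bf(F4)] The distributional Laplacian $\nu$ of a convex function $f:\EE\to\R$ is a nonnegative Radon measure. The mean of $f$ over the sphere of radius $t$ about $0$ equals $f(0)+c_n\int_0^t\nu(\B_\tau(0))\tau^{1-n}\,d\tau$, where $c_n>0$ depends only on $n$. This is Jensen's formula for subharmonic functions \cite[Chapter~3]{HK76}.
\end{itemize}

The first-order remainder of $h$ at $u$ is
\[
\omega_u(s):=h(u+s)-h(u)-h'(u;s)\ge0\quad\mbox{for}\quad s\in\EE.
\]

\begin{Definition}[Curved pairs]
The {\em profile} of $(u,e)\in\EE\times\EE$ is the function $\ph(t):=\omega_u(te)$, $t\ge0$. The pair is {\em curved} if $\ph(t)>0$ for all $t>0$. A curved pair has {\em order} $p$ if $\ph(t)=t^{p+o(1)}$ as $t\dn0$. It is {\em normalized} if $h(u)=1$ and $h'(u;e)=-1$.
\end{Definition}

Every profile is convex and nondecreasing, with $\ph(t)=o(t)$ as $t\dn0$. The profile of a pair that is not curved therefore vanishes near $0$. Convexity also gives
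\begin{equation}\label{eq:slope}
\ph(\theta)/\theta\le a\le\ph(2\theta)/\theta\quad\mbox{whenever}\quad\theta>0,\ a\in\partial\ph(\theta).
\end{equation}
Since $h'(u;\sigma u+s)=\sigma h(u)+h'(u;s)$, homogeneity yields
\begin{equation}\label{eq:hom}
\omega_u(\sigma u+te)=(1+\sigma)\,\ph\Big(\frac{t}{1+\sigma}\Big)\quad\mbox{for}\quad\sigma>-1,\ t\ge0.
\end{equation}
The two vectors of a curved pair are linearly independent. Any curved pair can be normalized by passing to $(u,e+\lambda u)/h(u)$ with $\lambda:=-1-h'(u;e)/h(u)$. By \eqref{eq:hom}, the new profile is
\begin{equation}\label{eq:normalize}
\frac{1+\lambda t}{h(u)}\,\ph\Big(\frac{t}{1+\lambda t}\Big)\quad\mbox{for small } t\ge0.
\end{equation}
Normalization thus preserves orders and bounds of the form $\ph(t)=\mathcal O(t^p)$.

\begin{Lemma}[Conjugate of a profile]\label{lem:conj}
Let $\ph$ be the profile of a curved pair. For $0<a<\ph(1)$, the supremum $\ph^*(a):=\sup_{t\ge0}\{at-\ph(t)\}$ has a largest maximizer $\vartheta(a)$, and the following hold.
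\begin{itemize}
\item[\bf(i)] $0<\vartheta(a)<1$, $a\in\partial\ph(\vartheta(a))$, and $0<\ph^*(a)\le a\vartheta(a)$. Moreover, $\vartheta(a)\to0$ as $a\dn0$.
\item[\bf(ii)] If $\ph(t)=\mathcal O(t^p)$ with $p>1$, then $\ph^*(a)\ge c\,a^{p/(p-1)}$ for small $a$.
\item[\bf(iii)] If the pair has order $p>1$, then $\vartheta(a)=a^{1/(p-1)+o(1)}$ and $\ph^*(a)=a^{p/(p-1)+o(1)}$.
\end{itemize}
\end{Lemma}
\begin{proof}
The function $at-\ph(t)$ is positive for small $t>0$ and negative for $t\ge1$. This gives attainment and the first three claims in (i). The last claim follows from \eqref{eq:slope}, because $\ph(t)/t$ is positive and nondecreasing. If $\ph(t)\le Ct^p$ for small $t$, the choice $t=(a/(2C))^{1/(p-1)}$ proves (ii). In (iii), the formula for $\vartheta$ follows from \eqref{eq:slope}. The upper bound for $\ph^*$ then follows from (i), and the lower bound from (ii) applied with exponents slightly below $p$.
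\end{proof}

\section{Solution uniqueness and H\"older isolated calmness for group regularizers}\label{sec:main}

All our upper bounds come from one construction, in which the groups are coupled along a chain.

\begin{Proposition}[Chain problems]\label{prop:chain}
Let $(u_j,e_j)$, $j=1,\dots,m$, be normalized curved pairs, with profiles $\ph_j$ and maximizers $\vartheta_j$ as in Lemma~\ref{lem:conj}. Let $\XX:=\EE^m$, $R(x):=\sum_jh(x_j)$, and $x_0:=(u_1,0,\dots,0)$. There is a surjective operator $\Phi$ with $\dim\Ker\Phi=m-1$ such that the following hold for $b_0:=\Phi x_0$.
\begin{itemize}
\item[\bf(i)] $S(b_0)=\{x_0\}$.
\item[\bf(ii)] For small $a>0$, define
\begin{equation}\label{eq:rec}
a_m:=a,\qquad a_j:=\ph_{j+1}^*(a_{j+1})\quad(1\le j<m),\qquad\theta_j:=\vartheta_j(a_j)\quad(1\le j\le m).
\end{equation}
If $S$ is isolated calm of order $\gamma$ at $b_0$ for $x_0$, then
\begin{equation}\label{eq:test}
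\theta_1\le C(\theta_1\theta_2\cdots\theta_m)^\gamma\quad\mbox{for all small } a>0.
\end{equation}
\end{itemize}
\end{Proposition}
\begin{proof}
For $t=(t_0,\dots,t_m)\in\R^{m+1}$, put $X(t):=(t_{j-1}u_j+t_je_j)_{j=1}^m$. The linear map $X$ is injective, and $x_0=X(1,0,\dots,0)$. Let
\[
N:=\{X(t)\mid t_0=t_m=0\},
\]
and let $\Phi$ be the orthogonal projection of $\XX$ onto $\YY:=N^\perp$.

To prove (i), set $\pi_j(\xi,\zeta):=h(\xi u_j+\zeta e_j)-\xi+\zeta$. Some $v\in\partial h(u_j)$ satisfies $\la v,u_j\ra=1$ and $\la v,e_j\ra=-1$, so the sublinear function $\pi_j$ is nonnegative. Also, $\pi_j(1,s)=\ph_j(s)$ for $s\ge0$. Suppose that $\pi_j(\xi,\zeta)=0$. Then $\xi\ge\zeta$, because $h\ge0$. Moreover, $\zeta\le0$. Indeed, sublinearity gives $\pi_j(\xi+M,\zeta)=0$ for all $M>0$, and if $\zeta>0$ this would produce a positive zero of $\ph_j$.

The feasible points of $P(b_0)$ are the vectors $X(t)$ with $t_0=1$ and $t_m=0$. For them, telescoping gives
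\[
R(X(t))=1+\sum_{j=1}^m\pi_j(t_{j-1},t_j)\ge1=R(x_0).
\]
Equality forces $0\ge t_1\ge t_2\ge\dots\ge t_m=0$, which proves (i).

For (ii), Lemma~\ref{lem:conj}(i) shows that $0<a_j\le a$, so \eqref{eq:rec} is well defined and each $\theta_j$ tends to $0$ with $a$. Put $x:=X(1,\theta_1,\theta_1\theta_2,\dots,\theta_1\cdots\theta_m)$. Its $j$th block is a positive multiple of $u_j+\theta_je_j$. We have $h(u_j+se_j)=1-s+\ph_j(s)$ for $s\ge0$ and $a_j\in\partial\ph_j(\theta_j)$. The chain rule therefore provides $v_j\in\partial h(u_j+\theta_je_j)=\partial h(x_j)$ with
\[
\la v_j,e_j\ra=a_j-1,\quad\mbox{and hence}\quad\la v_j,u_j\ra=h(u_j+\theta_je_j)-\theta_j(a_j-1)=1-\ph_j^*(a_j).
\]
By \eqref{eq:rec}, $\la v_j,e_j\ra+\la v_{j+1},u_{j+1}\ra=0$ for $j<m$. Thus $(v_1,\dots,v_m)\in\partial R(x)\cap N^\perp$, and $x\in S(\Phi x)$. Finally, $x\to x_0$ as $a\dn0$, and
\[
\|x-x_0\|\ge\theta_1\|e_1\|,\qquad\|\Phi x-b_0\|\le\theta_1\cdots\theta_m\|e_m\|.
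\]
Substituting these bounds into \eqref{eq:IC} gives \eqref{eq:test}.
\end{proof}

\begin{Remark}
For the Euclidean plane with $m=2$, $u_j=(0,1)$, and $e_j=(1,-1)$, we get $\Ker\Phi=\R(1,-1,0,1)$. This is the problem of \cite[Example~3.4]{NPV24} and \cite[Example~3.15]{NPVV26}, from which our construction starts. Chains of constraints are also a classical source of poor error bounds; see, e.g., \cite{S00}.
\end{Remark}

We can now answer the first question.

\begin{Theorem}[Characterization of polyhedral norms]\label{thm:poly}
For a norm $h$ on $\EE$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $h$ is polyhedral.
\item[\bf(ii)] For every regularizer \eqref{eq:R} and every surjective $\Phi$, the mapping $S$ is isolated calm at $b_0$ for $x_0$ whenever $S(b_0)=\{x_0\}$.
\item[\bf(iii)] The conclusion of {\bf(ii)} holds for $R(x_1,x_2)=h(x_1)+h(x_2)$ and every surjective $\Phi$ with $\dim\Ker\Phi=1$.
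\end{itemize}
\end{Theorem}
\begin{proof}
The implication [(i)$\Rightarrow$(ii)] is the piecewise linear case of \cite[Remark~3.10]{NPVV26}, and [(ii)$\Rightarrow$(iii)] is immediate. Assume (iii). If $h$ had a curved pair, we could normalize it and apply Proposition~\ref{prop:chain} with $m=2$ and $\gamma=1$. Then \eqref{eq:test} would read $1\le C\theta_2$, although $\theta_2\to0$. Hence no pair is curved.

On any line, $h$ is therefore affine on a small interval on each side of each point. By compactness, it is piecewise affine on every segment. Applying this to the four sides of a square centered at the origin shows that $h$ is polyhedral on every two-dimensional subspace. Now (F1) gives (i).
\end{proof}

A quantitative statement needs more care. A profile may be affine over very long ranges of scales, so an upper bound on $\ph$ does not determine the size of the individual numbers $\theta_j$. We avoid estimating them one at a time by following a whole orbit of $\ph^*$. Any $m$ consecutive points of the orbit satisfy \eqref{eq:rec}.

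\begin{Proposition}[Upper bound from one flat profile]\label{prop:flat}
If $h$ has a curved pair with $\ph(t)=\mathcal O(t^{1+\beta})$ for some $\beta>0$, then $\gamma_m(h)\le\Gamma_m(\beta)$.
\end{Proposition}
\begin{proof}
Normalize the pair and use it in all $m$ positions of Proposition~\ref{prop:chain}. Put $\rho:=\beta/(1+\beta)$, so that
\[
\Gamma_m(\beta)=(1+\rho+\dots+\rho^{m-1})^{-1}.
\]
By Lemma~\ref{lem:conj}, there is $\alpha_0\in(0,1)$ such that $\vartheta(a)\le1/2$ and $\ph^*(a)\ge ca^{1/\rho}$ on $(0,\alpha_0]$. Define
\[
\alpha_{k+1}:=\ph^*(\alpha_k),\qquad A_k:=-\log\alpha_k,\qquad T_k:=-\log\vartheta(\alpha_k)>0.
\]
Since $0<\alpha_{k+1}\le\alpha_k\vartheta(\alpha_k)$, we have $\alpha_k\dn0$, $T_k\to\infty$, and $T_k\le A_{k+1}$. The lower bound on $\ph^*$ gives $A_{k+1}\le A_k/\rho+C$. Consequently,
\begin{equation}\label{eq:Tup}
T_k=\mathcal O(\rho^{-k}).
\end{equation}

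Suppose that the chain problem is isolated calm of some order $\gamma>\Gamma_m(\beta)$. The choice $a=\alpha_{k-m+1}$ in \eqref{eq:rec} gives $a_j=\alpha_{k+1-j}$. For large $k$, inequality \eqref{eq:test} becomes
\[
T_k\ge\gamma\,(T_k+T_{k-1}+\dots+T_{k-m+1})-C.
\]
Choose $\sigma\in(0,\rho)$ with $(1+\sigma+\dots+\sigma^{m-1})^{-1}<\gamma$. Since $T_k\to\infty$, the constant can be absorbed, and we obtain
\[
\Big(\sum_{i=1}^{m-1}\sigma^i\Big)T_k\ge\sum_{i=1}^{m-1}T_{k-i}\quad\mbox{for large } k.
\]
After multiplication by $\sigma^k$, this says that each term of the positive sequence $\sigma^kT_k$ is eventually at least a weighted average of the preceding $m-1$ terms. By induction, the sequence is bounded away from zero. Thus $T_k\ge c\sigma^{-k}$, which contradicts \eqref{eq:Tup}.
\end{proof}

Our main upper bound follows, because a large set $\Sigma(h)$ must contain a point at which $h$ is flat.

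\begin{Theorem}[Dimension bound for the guaranteed exponent]\label{thm:dim}
Every norm $h$ satisfies $\gamma_m(h)\le\Gamma_m(d(h))$ for all $m\ge2$.
\end{Theorem}
\begin{proof}
Since $\Gamma_m(0)=1$, we may assume that $d(h)>0$. Fix $\beta\in(0,d(h))$ and let $\nu$ be the Laplacian of $h$. As $\dim_H\Sigma(h)>n-1+\beta$, fact (F3) provides $u\in\Sigma(h)$ with
\[
\nu(\B_\tau(u))\le2\tau^{n-1+\beta}\quad\mbox{for small }\tau>0.
\]
Pick $v\in\partial h(u)$ and put $f(s):=h(u+s)-h(u)-\la v,s\ra$. This function is convex and nonnegative, with $f(0)=0$. By (F4), its mean over the sphere of radius $t$ is $\mathcal O(t^{1+\beta})$, and the same is then true of its mean over $\B_t(0)$.

For $\|s\|=t$, convexity bounds $f(s)$ by the mean of $f$ over $\B_t(s)$. Since $f\ge0$, that mean is at most $2^n$ times the mean over $\B_{2t}(0)$. Therefore
\[
f(s)=\mathcal O(\|s\|^{1+\beta}).
\]
In particular, $h$ is differentiable at $u$ and $f=\omega_u$.

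Let $e_1,\dots,e_n$ be a basis of $\EE$. If none of the pairs $(u,\pm e_i)$ were curved, $f$ would vanish at the points $\pm te_i$ for some $t>0$, and hence on their convex hull. This is impossible, because $u\in\Sigma(h)$. One of these pairs is thus curved, and Proposition~\ref{prop:flat} gives $\gamma_m(h)\le\Gamma_m(\beta)$. It remains to let $\beta\uparrow d(h)$.
\end{proof}

\begin{Corollary}[A gap below the linear rate]\label{cor:gap}
Suppose that $h$ is strictly convex, or semialgebraic and nonpolyhedral, or smooth. Then $\gamma_m(h)\le2^{m-1}/(2^m-1)$. In particular, $\gamma_2(h)\le2/3$.
\end{Corollary}
\begin{proof}
The stated bound is $\Gamma_m(1)$. If $h$ is strictly convex, then $\Sigma(h)=\EE$ and $d(h)=1$.

Let $h$ be semialgebraic. The open semialgebraic set $\EE\setminus\Sigma(h)$ has finitely many connected components. On each of them, $h$ agrees with one of its affine minorants. If this set is dense, then $h$ is the maximum of these minorants, so it is polyhedral. Otherwise $\Sigma(h)$ has an interior point and $d(h)=1$.

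Finally, let $h$ be smooth. Take linearly independent $u,e$ and put $f(s):=h(u+se)$. Let $E\subset\R$ be the nonempty closed set where $f$ is not locally affine. It has no isolated points, because $f'$ is continuous. If $E$ contains an interval, the restriction of $h$ to the span of $u$ and $e$ has $d=1$, and Theorem~\ref{thm:dim} applies to it. Suppose that $E$ contains no interval. We show that $\gamma_2(h)=0$.

Since $h$ is not polyhedral, the proof of Theorem~\ref{thm:poly} provides a normalized curved pair $(u_2,e_2)$. For each $\ell\in(0,1)$, choose $a(\ell)\in(0,\ell)$ with $\vartheta_2(a(\ell))\le\exp(-1/\ell)$, and put $\eta(\ell):=\ph_2^*(a(\ell))>0$. The sets
\[
E_k:=\{s\in E\mid f'(s+\ell)-f'(s)<\ell\,\eta(\ell)\mbox{ for some }\ell\in(0,1/k)\}
\]
are open in $E$. They contain the left endpoints of the complementary intervals of $E$, which form a countable dense subset of $E$. Since $E$ has no isolated points, Baire's theorem gives a point $\bar s\in\bigcap_kE_k$ that is not such an endpoint.

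The pair $(u+\bar se,e)$ is then curved, and its profile satisfies $\ph(\ell)\le\ell^2\eta(\ell)$ along a sequence $\ell\dn0$. Let $(u_1,e_1)$ be its normalization. By \eqref{eq:normalize}, $\ph_1(\ell/2)\le C\ell^2\eta(\ell)$ along this sequence. Apply \eqref{eq:rec} with $m=2$ and $a=a(\ell)$, so that $a_1=\eta(\ell)$. The subgradient inequality gives
\[
\eta(\ell)\,(\ell/2-\theta_1)\le\ph_1(\ell/2)\le C\ell^2\eta(\ell).
\]
Hence $\theta_1\ge\ell/4$ for small $\ell$ in the sequence, while $\theta_1\theta_2\le\exp(-1/\ell)$. Thus \eqref{eq:test} fails for every $\gamma>0$.
\end{proof}

We turn to lower bounds for $\gamma_m(h)$. For $p,q>1$, put
\begin{equation}\label{eq:G}
\rho:=1-\frac1p\qquad\mbox{and}\qquad G_m(p,q):=\frac{1}{1+(q-1)(1-\rho^{m-1})}.
\end{equation}
A direct computation gives $G_m(1+d,1+d)=\Gamma_m(d)$ for $d>0$. Consider the following conditions on $h$, in which constants and neighborhoods may depend on $u$ and $e$.

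\begin{itemize}
\item[\bf(A1)] For each $u\ne0$, the set $\partial h(u)$ is a polytope, and $\dist(v,\partial h(u))\le C\omega_u(s)^\rho$ for all small $s$ and all $v\in\partial h(u+s)$.
\item[\bf(A2)] For each curved pair $(u,e)$, one has $\omega_u(te')\ge ct^q$ for all small $t>0$ and all $e'$ near $e$.
\item[\bf(A3)] For each curved pair $(u,e)$, one has $\la v,e\ra>h'(u;e)$ for all small $t>0$, all $e'$ near $e$, and all $v\in\partial h(u+te')$.
\end{itemize}

The next lemma uses facial reduction \cite{BW81} in the manner familiar from the theory of error bounds \cite{WP94,S00,LLP}.

\begin{Lemma}[Error bound for products of dual balls]\label{lem:face}
Assume {\rm(A1)}. Let $Q$ be a polyhedron in the space of vectors $z=(z_0,z_1,\dots,z_m)\in\R^l\times\EE^m$. For $I\subset\{1,\dots,m\}$, put $Z_I:=\{z\mid z_j\in B^\circ\mbox{ for } j\in I\}$. If $Q\cap Z_I\ne\emptyset$, then on each bounded subset of $Z_I$,
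\[
\dist(z,Q\cap Z_I)\le C\dist(z,Q)^{\rho^{|I|}}.
\]
\end{Lemma}
\begin{proof}
We first show that, for each $u\ne0$,
\begin{equation}\label{eq:face}
\dist(v,\partial h(u))\le C\big(h(u)-\la v,u\ra\big)^\rho\quad\mbox{for all}\quad v\in B^\circ.
\end{equation}
For a unit vector $e$, let $\ph$ be the profile of $(u,e)$. Its right derivative at $t$ equals $\la v',e\ra-h'(u;e)$ for some $v'\in\partial h(u+te)$, and this is at most $\dist(v',\partial h(u))$. By (A1), $\ph'_+\le C\ph^\rho$ near $0$. Integration gives $\ph(t)\le Ct^p$ for small $t$, uniformly in $e$.

Now let $v\in B^\circ$ with $D:=\dist(v,\partial h(u))>0$. Let $e$ be the unit vector pointing to $v$ from its projection onto $\partial h(u)$, so that $\la v,e\ra-h'(u;e)=D$. From $\la v,u+te\ra\le h(u+te)$ we obtain
\[
h(u)-\la v,u\ra\ge tD-Ct^p\quad\mbox{for small } t>0.
\]
Since $D$ is bounded, we may take $t=cD^{1/(p-1)}$ with a small $c$. This proves \eqref{eq:face}.

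We now use induction on $|I|$, the case $I=\emptyset$ being trivial. Suppose first that $\B_\eta(z^*)\subset Z_I$ for some $z^*\in Q$ and $\eta>0$. Let $z'$ be the projection of $z\in Z_I\setminus Q$ onto $Q$, and let $\ve:=\|z'-z\|$. The point
\[
\frac{\eta z'+\ve z^*}{\eta+\ve}=\frac{\eta}{\eta+\ve}\,z+\frac{\ve}{\eta+\ve}\Big(z^*+\frac\eta\ve(z'-z)\Big)
\]
lies in $Q\cap Z_I$ and is within $C\ve$ of $z$. On bounded sets, this linear estimate implies the assertion.

Otherwise, a nonzero vector $y$ separates $Q$ from the interior of $Z_I$. Its blocks outside $I$ vanish, and $\la y,z\ra\ge\sum_{j\in I}h(y_j)$ on $Q$. Hence
\[
\sum_{j\in I}\big(h(y_j)-\la y_j,z_j\ra\big)\le\|y\|\dist(z,Q)\quad\mbox{for}\quad z\in Z_I,
\]
and every summand is nonnegative. Choose $i\in I$ with $y_i\ne0$, and let $Q':=\{z\in Q\mid z_i\in\partial h(y_i)\}$. This is a polyhedron, and $Q'\cap Z_{I\setminus\{i\}}=Q\cap Z_I$. By \eqref{eq:face} and (F2), $\dist(z,Q')\le C\dist(z,Q)^\rho$ on bounded subsets of $Z_I$. The induction hypothesis for $Q'$ and $I\setminus\{i\}$ finishes the proof.
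\end{proof}

We allow an additional $\ell_1$ term in the next result, because it is needed for the examples with $n>2$.

\begin{Theorem}[H\"older isolated calmness from solution uniqueness]\label{thm:holder}
Let
\[
R(x)=\|K_0x\|_1+\sum_{j=1}^mh(K_jx)
\]
with $m\ge2$ and a linear operator $K_0:\XX\to\R^l$. Suppose that $S(b_0)=\{x_0\}$.
\begin{itemize}
\item[\bf(i)] Under {\rm(A2)}, $S$ is isolated calm of order $1/q$ at $b_0$ for $x_0$.
\item[\bf(ii)] Under {\rm(A1)--(A3)}, it is isolated calm of order $G_m(p,q)$. If $K_0=0$, condition {\rm(A3)} is needed only for pairs with $h'(u;e)=0$.
\end{itemize}
\end{Theorem}
\begin{proof}
Write $h_0:=\|\cdot\|_1$, $h_j:=h$ for $j\ge1$, and $K:=(K_0,\dots,K_m)$. By \cite[Proposition~3.1]{NPVV26}, $x\in S(\Phi x)$ exactly when the set of pre-dual certificates
\[
\Lm(x):=\{z\mid z_j\in\partial h_j(K_jx)\mbox{ for } 0\le j\le m,\ K^*z\in\Im\Phi^*\}
\]
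is nonempty. These sets are closed, convex, and uniformly bounded. Since $\Im\Phi^*=(\Ker\Phi)^\perp$,
\begin{equation}\label{eq:pair}
|\la z,Kx\ra|\le C\|z\|\,\|\Phi x\|\quad\mbox{whenever}\quad K^*z\in\Im\Phi^*.
\end{equation}

Let $\gamma$ be the claimed order, and suppose that \eqref{eq:IC} fails. Then there are $b_k\to b_0$ and $x_k\in S(b_k)$ with $x_k\to x_0$ and
\begin{equation}\label{eq:contra}
t_k:=\|x_k-x_0\|>k\delta_k^\gamma,\quad\mbox{where}\quad\delta_k:=\|b_k-b_0\|.
\end{equation}
In particular, $\delta_k=o(t_k)$. After passing to a subsequence, $w_k:=(x_k-x_0)/t_k$ converges to a unit vector $w\in\Ker\Phi$. Put $u_j:=K_jx_0$, $e_j:=K_jw$, and $e_j^k:=K_jw_k$, and choose $z^k\in\Lm(x_k)$. By convexity and \eqref{eq:pair},
\[
t_kR'(x_0;w_k)\le R(x_k)-R(x_0)\le\la z^k,K(x_k-x_0)\ra\le C\delta_k.
\]
Together with the optimality of $x_0$, this gives
\begin{equation}\label{eq:crit}
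R'(x_0;w)=\sum_{j=0}^mh_j'(u_j;e_j)=0.
\end{equation}
The remainder of $h_0$ vanishes near the origin. Uniqueness therefore yields
\[
0<R(x_0+tw)-R(x_0)=\sum_{j=1}^m\omega_{u_j}(te_j)\quad\mbox{for small } t>0.
\]
One of these pairs must be curved, say $(u_1,e_1)$.

Let $\bar z^k$ be the projection of $z^k$ onto $\Lm(x_0)$, and define
\[
D_k:=\|z^k-\bar z^k\|,\qquad\ve_k:=\sum_{j=0}^m\la z_j^k-\bar z_j^k,e_j^k\ra.
\]
Each summand is nonnegative by monotonicity. The subgradient inequality at $K_jx_k$ then gives
\begin{equation}\label{eq:block}
t_k\ve_k\ge h(u_j+t_ke_j^k)-h(u_j)-t_k\la\bar z_j^k,e_j^k\ra\ge\omega_{u_j}(t_ke_j^k)\quad\mbox{for}\quad j\ge1.
\end{equation}
Using (A2) for $j=1$ and then \eqref{eq:pair}, we obtain
\begin{equation}\label{eq:key}
c\,t_k^q\le t_k\ve_k\le CD_k\delta_k\quad\mbox{for large } k.
\end{equation}
Since $D_k$ is bounded, this contradicts \eqref{eq:contra} when $\gamma=1/q$, and (i) follows. In case (ii), it shows that $\ve_k>0$ and $\ve_k\to0$. It remains to improve the bound on $D_k$.

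Let $J:=\{j\ge1\mid(u_j,e_j)\ne(0,0)\}$. We claim that $|J|\ge2$. For large $k$, inspecting the signs of the coordinates of $u_0+t_ke_0^k$ gives
\[
z_0^k\in\partial h_0(u_0)\quad\mbox{and}\quad\la z_0^k,e_0\ra=h_0'(u_0;e_0).
\]
If $J=\{1\}$, the identity $\la z^k,Kw\ra=0$ and \eqref{eq:crit} give $\la z_1^k,e_1\ra=h'(u_1;e_1)$, contrary to (A3). When $K_0=0$, this common value is zero, so the restricted form of (A3) suffices. The claim follows.

Put $F_0:=\partial h_0(u_0)$. For $j\in J$, put $F_j:=\partial h(u_j)$ if $u_j\ne0$, and $F_j:=\partial h(e_j)$ if $u_j=0$. All these sets are polytopes. Every $\bar z\in\Lm(x_0)$ satisfies $\sum_j\la\bar z_j,e_j\ra=0$, so \eqref{eq:crit} forces $\la\bar z_j,e_j\ra=h_j'(u_j;e_j)$ for each $j$. Hence $\bar z_j\in F_j$ for all $j\in J\cup\{0\}$. It follows that $\Lm(x_0)=Q\cap Z_I$, where
\[
Q:=\{z\mid K^*z\in\Im\Phi^*,\ z_j\in F_j\mbox{ for } j\in J\cup\{0\}\},\qquad I:=\{1,\dots,m\}\setminus J.
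\]

We next check that $\dist(z_j^k,F_j)\le C\ve_k^\rho$ for $j\in J$ and large $k$. If $u_j\ne0$, this follows from (A1) and \eqref{eq:block}. If $u_j=0$, then $z_j^k\in\partial h(e_j^k)$ and $\bar z_j^k\in\partial h(e_j)$. The first inequality in \eqref{eq:block} gives
\[
\ve_k\ge h(e_j^k)-\la\bar z_j^k,e_j^k\ra\ge\omega_{e_j}(e_j^k-e_j),
\]
and (A1) applies at $e_j$.

By (F2), $\dist(z^k,Q)\le C\ve_k^\rho$. Since $|I|\le m-2$, Lemma~\ref{lem:face} yields $D_k\le C\ve_k^{\rho^{m-1}}$. The two inequalities in \eqref{eq:key} now give
\[
\delta_k\ge c\,t_k\,\ve_k^{1-\rho^{m-1}}\ge c\,t_k^{1+(q-1)(1-\rho^{m-1})}=c\,t_k^{1/G_m(p,q)}.
\]
This contradicts \eqref{eq:contra} and proves (ii).
\end{proof}

In the plane, the three conditions can be read from the orders of the curved pairs.

\begin{Proposition}[Planar norms]\label{prop:plane}
Let $n=2$, and suppose that every curved pair of $h$ has an order. Then {\rm(A3)} holds. Condition {\rm(A2)} holds if $q$ is strictly larger than every order, and {\rm(A1)} holds if $p>1$ is strictly smaller than every order.
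\end{Proposition}
\begin{proof}
For $u\ne0$, the set $\partial h(u)$ lies on a line, so it is a segment or a point. Let $e$ be linearly independent of $u$, and let $\ph$ be the profile of $(u,e)$. Consider a small $s=\sigma u+\tau e$ with $\tau>0$, and put $\theta:=\tau/(1+\sigma)$. By \eqref{eq:hom}, $\omega_u(s)=(1+\sigma)\ph(\theta)$. Every $v\in\partial h(u+s)=\partial h(u+\theta e)$ satisfies
\begin{equation}\label{eq:coord}
a:=\la v,e\ra-h'(u;e)\in\partial\ph(\theta),\qquad0\le h(u)-\la v,u\ra=\theta a-\ph(\theta)\le\theta a.
\end{equation}
Suppose that $(u,e)$ is curved and $s=te'$, with $t$ small and $e'$ near $e$. Then $\theta\ge t/2$, which gives (A2). Also $a>0$ by \eqref{eq:slope}, which gives (A3).

For (A1), choose $\bar v\in\partial h(u)$ with $\la\bar v,e\ra=h'(u;e)$. Since $u,e$ form a basis, \eqref{eq:coord} gives $\|v-\bar v\|\le Ca$. If $(u,e)$ is not curved, then $a=0$ for small $\theta$. If it has order $\bar p>p$, then $\bar p-1>\bar p\rho$, and \eqref{eq:slope} gives
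\[
a\le\theta^{\bar p-1+o(1)}\le\ph(\theta)^\rho\quad\mbox{for small }\theta.
\]
The case $\tau<0$ is handled by the pair $(u,-e)$, and the case $\tau=0$ is trivial.
\end{proof}

We can now show that Theorem~\ref{thm:dim} cannot be improved. The corners of our norms are placed in the gaps of a Cantor set so that they accumulate at each of its points from both sides. This excludes the extremely flat profiles found in the proof of Corollary~\ref{cor:gap}.

\begin{Theorem}[Sharpness of the dimension bound]\label{thm:sharp}
For every $n\ge2$ and $d\in[0,1]$, there is a nonpolyhedral norm $h$ on $\R^n$ such that $d(h)=d$ and $\gamma_m(h)=\Gamma_m(d)$ for all $m\ge2$.
\end{Theorem}
\begin{proof}
We first construct a nonpolyhedral norm $g$ on $\R^2$ with $d(g)=d$ whose curved pairs all have order $1+d$. For $d=1$, take the Euclidean norm. For $d<1$, take
\[
g(\xi,\zeta):=\int|\zeta-s\xi|\,d\nu(s),
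\]
where $\nu$ is a finite measure with infinite compact support, to be chosen. This is a norm, and it is linear near each nonzero point of the axis $\xi=0$. The second derivative of $g(1,\cdot)$ is $2\nu$. Hence
\[
\Sigma(g)=\{\xi(1,s)\mid\xi\in\R,\ s\in\supp\nu\}\quad\mbox{and}\quad d(g)=\dim_H\supp\nu.
\]
By symmetry, scaling, and \eqref{eq:hom}, it suffices to examine the pairs $((1,s),(0,\pm1))$. Their profiles are
\[
\ph(t)=2\int_0^t\nu\big(I_\pm(s,\tau)\big)\,d\tau,\quad\mbox{where}\quad I_+(s,\tau):=(s,s+\tau),\quad I_-(s,\tau):=(s-\tau,s).
\]
We therefore need $\dim_H\supp\nu=d$ and, for each $s$ and each sign,
\begin{equation}\label{eq:mass}
\mbox{either}\quad\nu(I_\pm(s,\tau))=0\ \mbox{ for small }\tau,\quad\mbox{or}\quad\nu(I_\pm(s,\tau))=\tau^{d+o(1)}.
\end{equation}

For $d=0$, place mass $k^{-2}$ at $2^{-k}$ for each $k\ge1$. The only nontrivial case of \eqref{eq:mass} is $I_+(0,\tau)$, whose mass is comparable to $1/\log(1/\tau)$.

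For $0<d<1$, put $\lambda:=2^{-1/d}<1/2$ and $\eta:=1-2\lambda$. Let $E\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\lambda$. It has dimension $d$. Its $k$th generation consists of $2^k$ intervals of length $\lambda^k$, separated by gaps of length at least $\eta\lambda^{k-1}$. For every $k\ge1$ and every such interval $[s_1,s_2]$, place mass $k^{-2}2^{-k}$ at each of the two points
\[
s_1-\eta\lambda^k\quad\mbox{and}\quad s_2+\eta\lambda^k.
\]
The resulting measure $\nu$ is finite. Its atoms of generation $k$ lie at distance exactly $\eta\lambda^k$ from $E$. Thus $\supp\nu$ is the union of $E$ and a countable set, and the first alternative in \eqref{eq:mass} holds for $s\notin E$.

Let $s\in E$ and let $\tau$ be small. If $k$ is the least integer with $2\lambda^k\le\tau$, each interval $I_\pm(s,\tau)$ contains an atom of generation $k$. Its mass is $k^{-2}\lambda^{kd}=\tau^{d+o(1)}$, which gives the lower bound in \eqref{eq:mass}.

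For the upper bound, let $k_0$ be the least integer with $\eta\lambda^{k_0}<\tau$. Any atom within distance less than $\tau$ of $s$ has generation $k\ge k_0$, and its interval lies in an interval of generation $k_0$ that meets $[s-2\tau,s+2\tau]$. The number of the latter intervals is bounded independently of $\tau$. Consequently,
\[
\nu\big((s-\tau,s+\tau)\big)\le C\sum_{k\ge k_0}2^{k-k_0}k^{-2}2^{-k}\le C2^{-k_0}\le C\tau^d.
\]
This proves \eqref{eq:mass} and completes the construction of $g$.

Now define $h(u):=g(u_1,u_2)+|u_3|+\dots+|u_n|$. The set $\Sigma(h)$ is the union of $\Sigma(g)\times\R^{n-2}$ and finitely many hyperplanes, so $d(h)=d$. Every regularizer \eqref{eq:R} built from $h$ has the form treated in Theorem~\ref{thm:holder}, with $m$ copies of the planar norm $g$.

If $d>0$, Proposition~\ref{prop:plane} and Theorem~\ref{thm:holder}(ii) give $\gamma_m(h)\ge G_m(p,q)$ whenever $1<p<1+d<q$. If $d=0$, Theorem~\ref{thm:holder}(i) gives $\gamma_m(h)\ge1/q$ for all $q>1$. Passing to the limit, we obtain $\gamma_m(h)\ge\Gamma_m(d)$ in both cases. The reverse inequality is Theorem~\ref{thm:dim}.
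\end{proof}

\begin{Remark}
As $d$ ranges over $[0,1]$, the exponent $\gamma_2(h)$ of these norms ranges over all of $[2/3,1]$. For $d=0$, uniqueness guarantees every order $\gamma<1$ for any number of groups. By Theorem~\ref{thm:poly}, it does not guarantee the order $1$.
\end{Remark}

When profiles of different orders are present, the worst chain uses the flattest one in its first group and the sharpest one in all the others.

\begin{Corollary}[Exact exponents]\label{cor:exact}
One has $\gamma_m(h)=G_m(p,q)$ for all $m\ge2$ in each of the following cases.
\begin{itemize}
\item[\bf(i)] $h$ is a nonpolyhedral planar norm whose curved pairs all have orders, with infimum $p>1$ and supremum $q<\infty$. This includes every nonpolyhedral semialgebraic planar norm.
\item[\bf(ii)] $h=\|\cdot\|_r$ on $\R^n$ with $n\ge2$ and $1<r<\infty$, where $p=\min\{r,2\}$ and $q=\max\{r,2\}$.
\end{itemize}
\end{Corollary}
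\begin{proof}
We begin with the upper bound. Suppose that $h$ has curved pairs of orders $p>1$ and $q>1$, and normalize them. In Proposition~\ref{prop:chain}, use the pair of order $q$ for $j=1$ and the pair of order $p$ for all $j\ge2$. As $a\dn0$, Lemma~\ref{lem:conj}(iii) gives
\[
a_1=\theta_1^{q-1+o(1)},\qquad a_j=a_1^{\rho^{j-1}+o(1)},\qquad\theta_j=a_1^{\rho^{j-2}-\rho^{j-1}+o(1)}\quad(2\le j\le m).
\]
Therefore $\theta_1\cdots\theta_m=\theta_1^{1+(q-1)(1-\rho^{m-1})+o(1)}$, and \eqref{eq:test} forces $\gamma\le G_m(p,q)$. In case (i), we apply this to orders that approach $p$ and $q$. In case (ii), the pairs $((1,0),(0,1))$ and $((1,1),(1,-1))$ in a coordinate plane have orders $r$ and $2$.

The lower bound in (i) follows from Proposition~\ref{prop:plane}, Theorem~\ref{thm:holder}, and the continuity of $G_m$. If the planar norm is semialgebraic, the Puiseux expansion shows that each curved pair has a rational order larger than $1$. Outside finitely many points, the unit circle is analytic and is either locally straight or has nonzero curvature. Only finitely many orders occur, so (i) applies.

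For the lower bound in (ii), we check the hypotheses of Theorem~\ref{thm:holder} with $K_0=0$. Put $\chi(\xi):=|\xi|^{r-1}\sign\xi$. The gradient $\nabla h(u)=h(u)^{1-r}(\chi(u_i))_i$ is locally H\"older continuous with exponent $p-1$ away from $0$. Fix $u\ne0$ and a small $s$, and let $v:=\nabla h(u+s)-\nabla h(u)$. If $v\ne0$, then
\[
0\le\omega_u(s-\tau v/\|v\|)\le\omega_u(s)-\tau\|v\|+C\tau^p\quad\mbox{for small }\tau>0.
\]
The choice $\tau=(\|v\|/(2C))^{1/(p-1)}$ proves (A1).

The modulus of convexity of $\ell_r$ gives $2-h(x+y)\ge c\|x-y\|^q$ whenever $h(x)=h(y)=1$ \cite{H56}. For a curved pair $(u,e)$, take $x:=(u+te')/h(u+te')$ and $y:=u/h(u)$. Then
\[
\omega_u(te')=h(u+te')\big(2-\la\nabla h(u),x+y\ra\big)\ge c\|x-y\|^q\ge c\dist(x,\R u)^q\ge c\,t^q
\]
for small $t$ and $e'$ near $e$. This is (A2).

Finally, suppose that $h'(u;e)=0$, that is, $\sum_i\chi(u_i)e_i=0$. For $e'$ near $e$, the coordinate $e_i'$ has the sign of $e_i$ whenever $e_i\ne0$. Since $\chi$ is strictly increasing, $\sum_i\chi(u_i+te_i')e_i>0$. This is the required form of (A3).
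\end{proof}

For two groups, the formula reads $\gamma_2(h)=p/(p+q-1)$. In particular, $\gamma_2(\|\cdot\|_r)=\min\{r,2\}/(r+1)$ is largest on $(1,\infty)$ at $r=2$. It tends to $1/2$ as $r\dn1$ and to $0$ as $r\to\infty$, although the $\ell_1$ and $\ell_\infty$ norms both have exponent $1$.

\begin{Remark}[Tikhonov regularization]
The same exponents govern the problem
\[
\min_{x\in\XX}\quad\frac12\|\Phi x-b\|^2+\mu R(x),\qquad\|b-b_0\|\le\delta,\quad\mu=c_0\delta,
\]
when $c_0>0$ is small. A solution $x$ belongs to $S(\Phi x)$. Comparing its objective value with that of $x_0$ and using a certificate at $x_0$ gives $\|\Phi x-b_0\|=\mathcal O(\delta)$. Moreover, $x\to x_0$ as $\delta\dn0$ by \cite[Proposition~3.6]{NPVV26}. Thus \eqref{eq:IC} implies $\|x-x_0\|=\mathcal O(\delta^\gamma)$, for every $c_0>0$.

For the converse, we argue as in the proof of \cite[Theorem~3.3]{NPV24}. Any $x\in S(b')$ has a multiplier $y$ with $\Phi^*y\in\partial R(x)$ and $\|y\|\le M$, where $M$ depends only on $R$ and $\Phi$. Then $x$ solves the Tikhonov problem with data $b=b'+\mu y$. These data are admissible for $\delta=2\|b'-b_0\|$ whenever $c_0\le1/(2M)$.
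\end{Remark}

\section{Conclusion}

With two or more groups, solution uniqueness guarantees isolated calmness exactly when the group norm is polyhedral. For the remaining norms, the Hausdorff dimension of the set where the norm is not locally affine gives a sharp upper bound on the guaranteed H\"older exponent. The exponent $2/3$ observed in \cite{NPVV26} is the best possible for two groups among strictly convex, smooth, and nonpolyhedral semialgebraic norms, while norms with infinitely many facets fill the interval up to $1$. We have computed the exponent for planar semialgebraic norms and for all $\ell_r$ norms. Its exact value for a general semialgebraic norm in dimension at least three is not determined here.

\end{document}
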